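# A Short Proof of the Iterated Logarithm Lower Bound for Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a coin is tossed repeatedly, and that we may stop at any time and declare it biased. If the coin is fair, the probability of ever stopping must be at most $1/3$. Daskalakis and Kawase (ESA 2017) proved that no such rule stops within $\frac{1}{16\epsilon^2}\log\log\frac1\epsilon$ tosses, with probability at least $2/3$, for every sufficiently small bias $\epsilon$. We prove this theorem, with the same constants, by one variance computation. We take the likelihood ratios of several biased coins, end each at its own deadline, and observe that their average is almost constant. Adding a truncation step allows any constant below $1/2$ in place of $1/16$. The statement fails for every constant above $1/2$.

**Keywords and phrases** sequential hypothesis testing, lower bounds, second moment method

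## 1 Introduction

A basic task in Statistics is to decide from samples whether an unknown distribution $p$ equals a given distribution $q$. If $p$ and $q$ are coins that are promised to be either equal or $\epsilon$-far, then $O(1/\epsilon^2)$ samples suffice. A *sequential* tester has no such promise. It draws samples until it is ready to reject "$p=q$", and it should reject early when $p$ is far from $q$.

Not knowing the distance costs a factor of $\log\log\frac1\epsilon$. Farrell [7] showed this for the expected sample size of one-sided tests in exponential families, using the law of the iterated logarithm; see also Robbins and Siegmund [13]. Karp and Kleinberg [10] proved a bound of the same order for finding the sign of the bias of a coin. Chen and Li [2] simplified and extended Farrell's result using Kullback–Leibler divergence. More recent bounds based on this divergence cover larger alphabets [8], time-uniform estimation [5], and general composite hypotheses [1].

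Our subject is the main lower bound of Daskalakis and Kawase [4, Theorem 1], which excludes even a probability of $2/3$ of stopping early. Their proof has three steps:

1. A proper rule is unlikely to stop very early on a biased coin, so a fast rule has a constant probability of stopping in a certain window of time.
2. A change of measure on typical sequences transfers part of this probability to the fair coin.
3. For a suitable sequence of biases, the windows are disjoint and the transferred probabilities have a divergent sum.

The first two steps each need a tail bound and estimates on individual sequences. As far as we know, the other information-theoretic proofs also compare two hypotheses at a time and then add up errors across scales.

We instead compare the fair coin with a single mixture. Choose a bias at random from a list, toss that coin until the deadline by which the rule should have rejected it, and *toss a fair coin from then on*. A rejection cannot be withdrawn, so the rule rejects this mixture with probability at least $2/3$. But a second moment computation, which does not involve the rule, shows that the mixture is almost uniform. The proof needs no windows, tail bounds, or entropy inequalities.

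Bounding the second moment of an averaged likelihood ratio is a standard method in fixed-sample testing, used for example by Paninski [12]. Averaging over scales to obtain a $\log\log$ factor comes from the work of Spokoiny [14] and Ingster [9] on adaptive nonparametric tests. Truncating the ratios to reach a sharp constant is also standard there; see, e.g., [6]. Our contribution is to notice that this method applies directly to stopping rules once each coin is made fair after its own deadline. We have not seen the sequential bound proved in this way.

### 1.1 Model

We use the model of [4] for an alphabet of size two, whose symbols we write as $-1$ and $+1$. Let $q$ be the uniform distribution. For $0<\epsilon<1/2$, let $p_\epsilon$ give probability $(1+2\epsilon x)/2$ to the symbol $x$. Its total variation distance from $q$ is $d_{\mathrm{tv}}(p_\epsilon,q)=\epsilon$.

A *stopping rule* is a map $T:\{-1,+1\}^*\to\{0,1\}$ such that $T(x)=1$ implies $T(xy)=1$ for all strings $x,y$. The value $1$ means that the rule has rejected. The *stopping time* $\tau(T,p)$ is the least $t$ with $T(X_1\cdots X_t)=1$, where the $X_i$ are i.i.d. samples from $p$. It is $\infty$ if there is no such $t$. The rule is *proper* if $\Pr[\tau(T,q)\le t]\le 1/3$ for every $t$.

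Logarithms are natural, and we write
$$h(\epsilon)=\frac{1}{\epsilon^2}\log\log\frac1\epsilon .$$

### 1.2 Our results

Our main result is a new proof of the following theorem.

▶ **Theorem 1** (Daskalakis and Kawase [4]). *Let $q$ be uniform on two symbols. For every proper stopping rule $T$ and every $\epsilon_0>0$, there is a distribution $p$ with $0<d_{\mathrm{tv}}(p,q)<\epsilon_0$ and*
$$\Pr\left[\tau(T,p)\le \tfrac1{16}\,h(d_{\mathrm{tv}}(p,q))\right]<2/3 .$$

The whole proof is in Section 3.1. The two remaining theorems are supplements, showing that the same construction reaches the right constant for arbitrary error probabilities.

▶ **Theorem 2** (Sharp Lower Bound). *Let $q$ be uniform on two symbols. For every stopping rule $T$ and every $0<c<1/2$,*
$$\liminf_{\epsilon\to0}\ \Pr[\tau(T,p_\epsilon)\le c\,h(\epsilon)]\ \le\ \Pr[\tau(T,q)<\infty].$$

▶ **Theorem 3** (Matching Upper Bound). *Let $q$ be uniform on two symbols. For every $c>1/2$ and $\alpha>0$, there is a stopping rule $T$ with $\Pr[\tau(T,q)<\infty]\le\alpha$ and*
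$$\lim_{p\to q,\ p\ne q}\ \Pr[\tau(T,p)\le c\,h(d_{\mathrm{tv}}(p,q))]=1 .$$

The threshold $1/2$ is the one familiar from results on expected sample size [7, 13]. Theorem 3 is classical, and its rule is of the kind introduced by Darling and Robbins [3]. We do not revisit the upper bounds of [4] for larger alphabets, which are reductions to known fixed-sample testers.

## 2 Known Results

The proof of Theorem 1 uses only the Cauchy–Schwarz inequality and $1+x\le e^x$. Theorems 2 and 3 also use Chebyshev's inequality. The following result is needed only for Theorem 3.

▶ **Theorem 4** (Law of the iterated logarithm [11]). *If $S_t=X_1+\dots+X_t$ for independent uniform signs $X_1,X_2,\dots$, then $\limsup_{t\to\infty}|S_t|/\sqrt{2t\log\log t}=1$ almost surely.*

## 3 Lower bound

### 3.1 The main theorem

Fix a stopping rule $T$, a real $b>0$, and an integer $m\ge3$. For $k=1,\dots,m$, define a bias and a deadline by
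$$\epsilon_k=m^{-k},\qquad s_k=\lfloor b\,m^{2k}\log m\rfloor .$$
Let $X_1,\dots,X_{s_m}$ be independent uniform signs, and let $\mathbb E$ denote expectation over them. Put
$$R=T(X_1\cdots X_{s_m}),\qquad L_k=\prod_{i=1}^{s_k}(1+2\epsilon_kX_i),\qquad L=\frac1m\sum_{k=1}^m L_k .$$
Let $P_k$ be the product distribution that draws the first $s_k$ symbols from $p_{\epsilon_k}$ and the rest from $q$. Then $L_k$ is the density of $P_k$ with respect to the uniform distribution. In particular, $\mathbb E[L_k]=\mathbb E[L]=1$.

We first record that $L_k$ detects early stopping, and that distinct ratios are almost uncorrelated.

▶ **Lemma 5.** *For all distinct $j,k\in\{1,\dots,m\}$,*

(a) $\mathbb E[L_kR]\ge\Pr[\tau(T,p_{\epsilon_k})\le s_k]$, *and*

(b) $\mathbb E[L_k^2]\le m^{4b}$ *and* $\mathbb E[L_jL_k]\le m^{4b/m}$.

**Proof.** We have $\mathbb E[L_kR]=P_k[R=1]$, and $R=1$ whenever $T$ rejects on the first $s_k$ symbols. This gives (a).

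For (b), take any $j\le k$. Since $\mathbb E[X_i]=0$ and $X_i^2=1$, each coordinate $i\le s_j$ contributes a factor $1+4\epsilon_j\epsilon_k$ to $\mathbb E[L_jL_k]$, and each later coordinate contributes a factor $1$. Hence
$$\mathbb E[L_jL_k]=(1+4\epsilon_j\epsilon_k)^{s_j}\le\exp(4\epsilon_j\epsilon_ks_j)\le\exp\left(4b\,m^{j-k}\log m\right).$$
The last expression equals $m^{4b}$ if $j=k$, and is at most $m^{4b/m}$ if $j<k$. ◀

**Proof of Theorem 1.** Suppose that the statement fails for a proper rule $T$ and some $\epsilon_0>0$. Take $b=1/8$ and any integer $m>\max\{2,1/\epsilon_0\}$.

For every $k$ we have $\epsilon_k<\epsilon_0$ and $\log\log(1/\epsilon_k)=\log(k\log m)\le2\log m$. Thus $\lfloor h(\epsilon_k)/16\rfloor\le s_k$, and Lemma 5(a) gives $\mathbb E[LR]\ge2/3$. Since $T$ is proper, $\mathbb E[R]\le1/3$.

Now apply Cauchy–Schwarz, using $R^2\le1$, and bound the $m$ diagonal and $m^2-m$ off-diagonal terms of $L^2$ by Lemma 5(b):
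$$\frac19\ \le\ \big(\mathbb E[(L-1)R]\big)^2\ \le\ \mathbb E[(L-1)^2]\ =\ \mathbb E[L^2]-1\ \le\ m^{-1/2}+m^{1/(2m)}-1 .$$
The right-hand side tends to $0$ as $m\to\infty$, a contradiction. ◀

### 3.2 The sharp constant

The diagonal terms contribute at most $m^{4b-1}$ to $\mathbb E[L^2]$, which tends to $0$ when $b<1/4$. To reach $1/2$, we discard the rare large values of each $L_k$.

**Proof of Theorem 2.** Choose $b$ and $\gamma$ with $2c<2b<\gamma<1$, and keep the notation of Section 3.1. All asymptotics below are as $m\to\infty$ and are uniform in $k$. Define
$$M_k=L_k\cdot\mathbf 1[L_k\le m^\gamma],\qquad M=\frac1m\sum_{k=1}^mM_k .$$

Under $P_k$, the variable $\log L_k$ is a sum of $s_k$ i.i.d. terms $\log(1+2\epsilon_kX_i)$. Each term has absolute value $O(\epsilon_k)$ and mean
$$\left(\tfrac12+\epsilon_k\right)\log(1+2\epsilon_k)+\left(\tfrac12-\epsilon_k\right)\log(1-2\epsilon_k)=2\epsilon_k^2+O(\epsilon_k^4).$$
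So $\log L_k$ has mean $(2b+o(1))\log m$ and variance $O(\log m)$ under $P_k$. As $\gamma>2b$, Chebyshev's inequality gives
$$\mathbb E[L_k-M_k]=P_k[\log L_k>\gamma\log m]=O(1/\log m).$$
Therefore $\mathbb E|L-M|=o(1)$ and $\mathbb E[M]=1-o(1)$.

Next, $\mathbb E[M_k^2]\le m^\gamma\,\mathbb E[L_k]=m^\gamma$. For $j\ne k$, Lemma 5(b) gives $\mathbb E[M_jM_k]\le\mathbb E[L_jL_k]\le m^{4b/m}$. Hence
$$\mathbb E[(M-1)^2]\le m^{\gamma-1}+m^{4b/m}-2\,\mathbb E[M]+1=o(1).$$
It follows that $\mathbb E|L-1|=o(1)$.

For large $m$ we have $c\log(m\log m)\le b\log m$, so $\lfloor c\,h(\epsilon_k)\rfloor\le s_k$ for all $k$. By Lemma 5(a),
$$\min_{1\le k\le m}\Pr[\tau(T,p_{\epsilon_k})\le c\,h(\epsilon_k)]\le\mathbb E[LR]\le\mathbb E[R]+\mathbb E|L-1|\le\Pr[\tau(T,q)<\infty]+o(1).$$
Every $\epsilon_k$ is at most $1/m$, so the theorem follows. ◀

## 4 Upper bound

We finish with the standard argument that no constant above $1/2$ is possible.

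**Proof of Theorem 3.** Fix $a$ with $1/2<a<c$, and let $S_t$ be the sum of the first $t$ samples. Let $T$ stop at the first $t\ge t_0$ with
$$|S_t|\ge2\sqrt{a\,t\log\log t},$$
where $t_0\ge3$. Since $4a>2$, Theorem 4 shows that under $q$ this inequality almost surely holds for only finitely many $t$. We can therefore choose $t_0$ so that $\Pr[\tau(T,q)<\infty]\le\alpha$.

Now let $\epsilon=d_{\mathrm{tv}}(p,q)$ tend to $0$, and set $s=\lfloor c\,h(\epsilon)\rfloor$. Then $s\ge t_0$ eventually, and $\log\log s=(1+o(1))\log\log(1/\epsilon)$. Under $p$, the sum $S_s$ has variance at most $s$, and its mean has absolute value
$$2\epsilon s=(2+o(1))\sqrt{c\,s\log\log s}.$$
Since $c>a$, Chebyshev's inequality shows that $|S_s|<2\sqrt{a\,s\log\log s}$ has probability $O(1/\log\log s)$. Hence $\Pr[\tau(T,p)\le s]\to1$. ◀

## References

1. Shubhada Agrawal, Ashwin Ram, and Aaditya Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952, version of December 2026.
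2. Lijie Chen and Jian Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
3. Donald A. Darling and Herbert Robbins. Iterated logarithm inequalities. *Proceedings of the National Academy of Sciences*, 57(5):1188–1192, 1967.
4. Constantinos Daskalakis and Yasushi Kawase. Optimal stopping rules for sequential hypothesis testing. In *Proceedings of ESA*, 2017. doi:10.4230/LIPIcs.ESA.2017.32.
5. John C. Duchi and Saminul Haque. An information-theoretic lower bound in time-uniform estimation. In *Proceedings of COLT*, 2024. arXiv:2402.08794.
6. Lutz Dümbgen and Vladimir G. Spokoiny. Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, 29(1):124–152, 2001.
7. Roger H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *The Annals of Mathematical Statistics*, 35(1):36–72, 1964.
8. Omar Fawzi, Nicolas Flammarion, Aurélien Garivier, and Aadil Oufkir. Sequential algorithms for testing identity and closeness of distributions. arXiv:2205.06069, 2022.
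9. Yuri I. Ingster. Adaptive chi-square tests. *Journal of Mathematical Sciences*, 99(2):1110–1119, 2000.
10. Richard M. Karp and Robert Kleinberg. Noisy binary search and its applications. In *Proceedings of SODA*, pages 881–890, 2007.
11. Aleksandr Khintchine. Über einen Satz der Wahrscheinlichkeitsrechnung. *Fundamenta Mathematicae*, 6(1):9–20, 1924.
12. Liam Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.
13. Herbert Robbins and David Siegmund. The expected sample size of some tests of power one. *The Annals of Statistics*, 2(3):415–436, 1974.
14. Vladimir G. Spokoiny. Adaptive hypothesis testing using wavelets. *The Annals of Statistics*, 24(6):2477–2498, 1996.
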